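# Neural Fitting: Global Convergence of Anti-Hebbian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with a sigmoidal activation function can fit a hyperplane to noisy data by anti-Hebbian learning. The stability theorems of Oja and Wang for this nonlinear Minor Component Analysis are local, and they require independent inputs. Global theorems are proved here for the same averaged learning equations, in any dimension. Suppose that the signal in the hyperplane is log-concave, and that the noise across it is independent, symmetric and unimodal. If the signal variance in every direction exceeds twice the noise variance, then the true normal is found exponentially fast from every initial direction not orthogonal to it, whatever the sigmoid. The factor two is the best possible for each bounded differentiable sigmoid. For log-concave inputs with no independence or symmetry at all, an absolute eigenvalue ratio is shown to guarantee a unique stable fit, which attracts almost every initial point.

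## 1 Introduction

Minor Component Analysis (MCA) looks for the direction in which a random vector has the least variance. This direction is the normal of the hyperplane that fits the data best in the Total Least Squares sense. A linear neuron can learn it on-line by an anti-Hebbian rule (Xu et al, 1992; Oja, 1992).

To reduce the influence of outliers, the output of the neuron can be passed through a sigmoid. Oja and Wang (1996a, 1996b) studied two rules of this kind, the second due to Wang and Karhunen (1996). For independent inputs, they gave conditions under which a coordinate axis is locally stable. They also found that several fits can be stable at once, some of them off the axes, so that the outcome depends on the initial weights.

Related questions have since been studied in two fields. In Independent Component Analysis, local conditions are known for general nonlinearities (Hyvärinen and Oja, 1998) and global results for the cubic one (Delfosse and Loubaton, 1995), while the usual bounded nonlinearities can have spurious attractors (Wei, 2014). The inputs there are white, whereas fitting depends on unequal variances. In robust subspace recovery, the least absolute distance criterion has been analyzed for inliers on or near a subspace (Tsakiris and Vidal, 2018; Maunu et al, 2019). The closest global result is that of Lerman et al (2025), who prove convergence from any initialization for a reweighted least squares method with noise-free inliers.

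The aim of this paper is to determine when the two anti-Hebbian rules converge globally, for noise that may be as large as a constant fraction of the signal. The linear rule needs only a ratio greater than 1 between the two smallest eigenvalues of the covariance matrix. The main result is that, for log-concave signals with independent symmetric unimodal noise, the sigmoidal rules need the ratio 2. As in the work of Oja and Wang, all the theorems concern the averaged differential equations.

Section 2 recalls the learning rules, and Section 3 states the theorems. Section 4 applies them to fitting under outliers. The proofs of the theorems are collected in the Appendix.

## 2 Nonlinear MCA and hyperplane fitting

Let the input $\mathbf x\in\mathbb R^n$, $n\ge2$, have a density, zero mean, and a covariance matrix $\mathbf C$ with eigenvalues $0<\lambda_1\le\lambda_2\le\dots\le\lambda_n$. A robust fit $\mathbf w^T\mathbf x=0$ is obtained by minimizing $E\{f(\mathbf w^T\mathbf x)\}$ over unit vectors, where $f(y)=\int_0^y g(t)\,dt$.

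We call $g$ a *sigmoid* if it is odd, nondecreasing, concave on $(0,\infty)$, and not identically zero. A jump at the origin is allowed. Examples are $\tanh(jy)$ with $j>0$, $\mathrm{sign}(y)$, the linear function, and the clipping functions

$$\phi_r(y)=\mathrm{sign}(y)\min(|y|,r),\qquad r>0 .$$

With output $y_k=\mathbf w_k^T\mathbf x_k$ and learning rate $\gamma_k$, the Robust MCA rule and the bigradient rule are

$$\mathbf w_{k+1}=\mathbf w_k-\gamma_k[g(y_k)\mathbf x_k-(g(y_k)y_k+1-\|\mathbf w_k\|^2)\mathbf w_k],\tag{1}$$

$$\mathbf w_{k+1}=\mathbf w_k-\gamma_k[g(y_k)\mathbf x_k-\beta(1-\|\mathbf w_k\|^2)\mathbf w_k],\tag{2}$$

where $\beta$ is a large constant.

Both rules commute with rotations, so the true normal can be taken as $\mathbf e_1$. We then write $\mathbf x=(x_1,\mathbf s)$ and call $x_1$ the *noise* and $\mathbf s\in\mathbb R^{n-1}$ the *signal*. The noise variance is denoted by $\sigma^2$, and the smallest eigenvalue of the signal covariance by $\lambda$.

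A density is *log-concave* if its logarithm is concave. Gaussian, Laplace and exponential densities are examples, as is the uniform density on any convex body. Marginal densities and one-dimensional tail functions inherit this property (Prékopa, 1973).

## 3 Global analysis of the learning rules

Put $\mathbf g(\mathbf z)=E\{g(\mathbf z^T\mathbf x)\mathbf x\}$, which is continuous for $\mathbf z\ne\mathbf 0$. The averaged forms of (1) and (2) are

$$d\mathbf z/dt=-\mathbf g(\mathbf z)+(\mathbf z^T\mathbf g(\mathbf z)+1-\|\mathbf z\|^2)\mathbf z,\tag{3}$$

$$d\mathbf z/dt=-\mathbf g(\mathbf z)+\beta(1-\|\mathbf z\|^2)\mathbf z.\tag{4}$$

For (3), let $\mathcal D$ be the unit sphere, which is invariant. For (4), let $\mathcal D$ be the shell $2/3\le\|\mathbf z\|\le1$, and assume throughout that

$$\beta\ge3G,\qquad G=\max_{\|\mathbf u\|=1}\mathbf u^T\mathbf g(\mathbf u).$$

Then $d\|\mathbf z\|/dt$ is negative on the outer boundary and at least $10\beta/27-G>0$ on the inner one. Hence solutions that start in $\mathcal D$ stay there.

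Let $\alpha_i=1$ for (3). For (4), let $\alpha_i$ be the root in $(2/3,1)$ of

$$E\{g(\alpha x_i)x_i\}=\beta\alpha(1-\alpha^2).\tag{5}$$

There is exactly one root, since the left side is nondecreasing with values in $(0,G]$, and the right side decreases strictly from $10\beta/27$ to $0$.

On $\mathcal D$, the theorems of Oja and Wang (1996b) take the following form. If the inputs are independent and $g$ is differentiable, then $\alpha_i\mathbf e_i$ is asymptotically stable provided that

$$E\{g(\alpha_ix_i)x_i\}<\alpha_iE\{g'(\alpha_ix_i)\}E\{x_j^2\}\quad\text{for all }j\ne i.\tag{6}$$

Their remaining stability conditions concern the radial direction, which is absent on the sphere and automatically stable in the shell. If (6) is strictly reversed for some $j$, the linearization has a positive eigenvalue.

For $g=\phi_r$ and $\alpha_i=1$, the two expectations in (6) that involve $g$ are of the form

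$$W_X(r)=E\{|X|\min(|X|,r)\},\qquad F_X(r)=P(|X|\le r).$$

The first theorem shows that these same quantities control the global behavior. Let $\theta\in[0,\pi/2]$ be the angle between $\mathbf z$ and the line through $\mathbf e_1$.

**Theorem 1.** Assume that $x_1$ is independent of $\mathbf s$, and that at least one of the two is symmetric about the origin. Assume that there are constants $\kappa\ge1$ and $0<N<S$ such that, for all $r>0$ and all unit vectors $\mathbf v\in\mathbb R^{n-1}$,

$$\kappa W_{x_1}(r/\kappa)\le N F_{x_1}(r),\qquad W_{\mathbf v^T\mathbf s}(\kappa r)\ge S F_{\mathbf v^T\mathbf s}(r).\tag{7}$$

Then, for every sigmoid, every solution of (3) or (4) that starts in $\mathcal D$ with $z_1\ne0$ converges to $\alpha_1\mathbf e_1$ or $-\alpha_1\mathbf e_1$. With $q=N/S$,

$$\tan\theta(t)\le e^{-ct}\tan\theta(0),\qquad c=(1-q)E\{f(x_1/\sqrt q)\}>0.\tag{8}$$

In particular, there is no other stable point in $\mathcal D$, on or off the axes. The elements of $\mathbf s$ may be dependent, and the densities may have several modes. The main theorem replaces (7) by a condition on variances alone.

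**Theorem 2.** Assume that $\mathbf s$ is log-concave, and that $x_1$ is symmetric, unimodal and independent of $\mathbf s$.

(a) If $\lambda>2\sigma^2$, the conclusions of Theorem 1 hold for every sigmoid, with $q=2\sigma^2/\lambda$.

(b) For every bounded differentiable sigmoid, every $n\ge2$ and every $K\in(0,2)$, there is such an input with $\lambda=K\sigma^2$ for which both (3) and (4) have an asymptotically stable point in $\mathcal D$ orthogonal to $\mathbf e_1$.

The signal need not be symmetric, and the noise needs no moments beyond the second. The rate does not depend on $n$. For example, with the sign function and Gaussian noise it is $c=(1-2\sigma^2/\lambda)\sqrt{\lambda/\pi}$.

Some assumption on the shape of the signal is necessary. By (6), a signal coordinate with a sufficiently tall peak at zero is stable under a steep sigmoid, whatever the variance ratio.

When independence is dropped altogether, the eigenvectors of $\mathbf C$ need not be stationary. Both equations are still gradient flows on $\mathcal D$ of the cost

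$$V(\mathbf z)=E\{f(\mathbf z^T\mathbf x)\}+\tfrac{\beta}{4}(1-\|\mathbf z\|^2)^2 .$$

**Theorem 3.** There are absolute constants $K_0$ and $K_1$ such that the following holds for (3) and for (4), for every log-concave $\mathbf x$ and every differentiable sigmoid.

(a) Every stable stationary point in $\mathcal D$ satisfies $\mathbf z^T\mathbf C\mathbf z\le K_0\lambda_1\|\mathbf z\|^2$.

(b) If $\lambda_2\ge K_1\lambda_1$, there is exactly one pair $\pm\mathbf z_*$ of stable stationary points in $\mathcal D$. They are the global minimizers of $V$ on $\mathcal D$, and the solution converges to one of them from almost every initial point of $\mathcal D$.

The constants in Theorem 3 are not optimized. Section 4.3 shows that the ratio 2 no longer excludes a wrong stable axis.

## 4 Examples: robust hyperplane fitting

### 4.1 Uniform signals

Let $\mathbf s$ be uniform on a centered box. It is shown in Section 6.1 that the second inequality of (7) then holds with $\kappa=1$ and $S=\lambda$. For any independent noise, put

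$$N_1=\sup_{r>0}W_{x_1}(r)/F_{x_1}(r).$$

If $N_1<\lambda$, Theorem 1 gives global convergence for every sigmoid. If $N_1>\lambda$, then (6) is reversed for some $\phi_r$, and $\mathbf e_1$ is unstable for (3). (The linearization is valid for $\phi_r$ because $\mathbf x$ has a density.) Apart from the case of equality, the criterion is therefore exact for these signals.

For uniform noise, $N_1=3\sigma^2/2$ by (12) below. Thus, for data uniform in a box of any dimension, the shortest side is found globally as soon as all other sides are more than $\sqrt{3/2}$ times as long. Oja and Wang (1996b) obtained this number as a local threshold, for the sign function in the plane.

Their outlier model can also be solved. Take $\mathbf s$ uniform on $[-1,1]^{n-1}$, so that $\lambda=1/3$. Let the noise be symmetric, with $|x_1|$ uniform on $[0,0.5]$ with probability $0.8$ and uniform on $[\Delta,\Delta+0.1]$ with probability $0.2$, where $\Delta\ge0.5$. Then

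$$\tfrac13F_{x_1}(\Delta)-W_{x_1}(\Delta)=0.2\,[1-\Delta(\Delta+0.05)],$$

which changes sign at $\Delta=0.9753\ldots$

Suppose that $\Delta\le1$. For $r\le0.5$, the ratio $W_{x_1}/F_{x_1}$ is at most $E\{|x_1|\}/1.6<0.26$. The function $F_{x_1}/3-W_{x_1}$ decreases on $[0.5,\Delta]$, increases on $[\Delta,\Delta+0.1]$, and is constant afterwards. Hence every sigmoid converges globally below the distance $0.9753\ldots$, and some sigmoid loses even local stability above it.

### 4.2 Arbitrary outliers

Let the data of Theorem 1 be replaced, with probability $p$, by an arbitrary random vector $\mathbf o$. Assume only that $m=\max_{\|\mathbf u\|=1}E\{|\mathbf u^T\mathbf o|\}$ is finite. Let $g$ be a continuous sigmoid with $|g|\le1$.

The outliers contribute a vector of length at most $pm$ to $\mathbf g(\mathbf z)$. For (3), inequality (11) below therefore gives

$$d\theta/dt\le-(1-p)c\sin\theta\cos\theta+pm,\qquad 0<\theta<\pi/2 .$$

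Suppose that $2pm<(1-p)c$, and define $\theta_0\in[0,\pi/4)$ by $\sin2\theta_0=2pm/((1-p)c)$. Every solution with $\theta(0)<\pi/2-\theta_0$ then has $\limsup\theta(t)\le\theta_0$. This holds even if the outliers have infinite variance, in which case the linear criterion breaks down.

### 4.3 A dependent input

Let $(\xi,\eta)$ have the log-concave density proportional to $e^{-5|\xi|}$ on $|\xi|+|\eta|\le1$. Put $\mathbf x=(\epsilon\eta,\xi)$ with $\epsilon>0$. By symmetry, the two elements are uncorrelated and $\mathbf e_2$ is stationary for (3). It is stable on the circle if

$$E\{g(x_2)x_2\}<E\{g'(x_2)x_1^2\}.$$

For $g(y)=\tanh(jy)$ and $j\to\infty$, this condition becomes

$$\frac{E\{x_2^2\}}{E\{x_1^2\}}<\frac{\int_0^1t^2(1-t)e^{-5t}dt}{\int_0^1t(1-t)e^{-5t}dt\,\int_0^1(1-t)^3e^{-5t}dt}=\frac{125(4+51e^{-5})}{(3+7e^{-5})(74+6e^{-5})}=2.406\ldots$$

So the principal axis can be stable at the ratio $2.4$, and independence in Theorem 2 cannot be weakened to uncorrelatedness.

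## 5 Conclusion

The local stability theory of nonlinear MCA has been extended to a global one. For log-concave signals with independent symmetric unimodal noise, a variance ratio above 2 excludes every spurious fit, and no smaller ratio does. For arbitrary log-concave inputs, an absolute ratio is still sufficient. The best value of that ratio remains open, and finite-sample rates for the stochastic rules (1) and (2) have not been considered.

## 6 Appendix

### 6.1 Proof of Theorem 1

Call a function *bell-shaped* if it is nonnegative, even, and nonincreasing on $[0,\infty)$. Off a countable set, a bounded bell-shaped function is a positive mixture of indicators of intervals $[-r,r]$, $0<r\le\infty$. This gives two facts, familiar from the theory of peakedness (Birnbaum, 1948):

* The convolution of a bounded bell-shaped function with a bell-shaped density is bell-shaped.
* If $X$ and $Y$ have densities and $F_X\le KF_Y$, then $E\{h(X)\}\le KE\{h(Y)\}$ for every bounded bell-shaped $h$.

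We also use the zero-bias transformation of Goldstein and Reinert (1997). For a symmetric $X$ with variance $\sigma_X^2$, let $X^*$ have the bell-shaped density $t\mapsto E\{X1_{X>|t|}\}/\sigma_X^2$. By Fubini's theorem,

$$E\{Xh(X)\}=\sigma_X^2E\{h'(X^*)\}$$

for Lipschitz $h$. Taking $h=\phi_r$ gives $W_X=\sigma_X^2F_{X^*}$.

**Lemma A1.** Let $A$ and $B$ be independent, with densities and finite second moments, and let one of them be symmetric. Suppose that $\kappa W_A(r/\kappa)\le NF_A(r)$ and $W_B(\kappa r)\ge SF_B(r)$ for all $r>0$, where $\kappa\ge1$ and $N,S>0$. Then every sigmoid satisfies

$$S\,E\{g(A+B)A\}\le N\,E\{g(A+B)B\},\tag{9}$$

$$E\{g(t'A+tB)B\}\ge t\,E\{g(A+B)B\},\qquad 0<t'\le t\le1.\tag{10}$$

*Proof.* Since $g$ is odd and one variable is symmetric, changing the sign of the other does not change these expectations. Multiplying it by an independent random sign, we may assume both symmetric.

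The Lipschitz sigmoids $\mathrm{sign}(y)\min(|g(y)|,j|y|)$ tend to $g$ as $j\to\infty$. By dominated convergence, we may assume $g$ Lipschitz. Then $g'$ has a bounded bell-shaped version. With all variables independent,

$$\begin{aligned}
S\,E\{g(A+B)A\}&=S\sigma_A^2E\{g'(A^*+B)\}\\
&\le\sigma_A^2\sigma_B^2E\{g'(A^*+B^*/\kappa)\}\\
&\le\kappa\sigma_A^2\sigma_B^2E\{g'(\kappa A^*+B^*)\}\\
&\le N\sigma_B^2E\{g'(A+B^*)\}=N\,E\{g(A+B)B\}.
\end{aligned}$$

The first inequality applies $SF_B\le\sigma_B^2F_{B^*/\kappa}$ to the bell-shaped function $t\mapsto E\{g'(A^*+t)\}$. The second applies $F_{Y/\kappa}\le\kappa F_Y$ to $g'$, where $Y=\kappa A^*+B^*$. This bound holds because $Y$ has a bell-shaped density. The third applies $\kappa\sigma_A^2F_{\kappa A^*}\le NF_A$ to the bell-shaped function $t\mapsto E\{g'(t+B^*)\}$.

For (10), the left side equals $t\sigma_B^2E\{g'(t'A+tB^*)\}$. Since $g'$ and its convolution with the density of $B^*$ are bell-shaped,

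$$E\{g'(t'A+tB^*)\}\ge E\{g'((t'/t)A+B^*)\}\ge E\{g'(A+B^*)\}.\qquad\square$$

Now write $\mathbf z=(z_1,\mathbf v)\in\mathcal D$, with both parts nonzero. Put $A=z_1x_1$, $B=\mathbf v^T\mathbf s$, and

$$a(\mathbf z)=E\{g(A+B)A\}/z_1^2,\qquad b(\mathbf z)=E\{g(A+B)B\}/\|\mathbf v\|^2 .$$

By scaling, Lemma A1 applies with the constants $Nz_1^2$ and $S\|\mathbf v\|^2$. Hence $a\le qb$.

To bound $b$ from below, let a tilde refer to the input $\tilde{\mathbf x}=(x_1/\sqrt q,\mathbf s)$. Its noise constant is $N/q=S$, so $\tilde a\le\tilde b$. Along a meridian $\mathbf u=(\pm\cos\theta,\ \sin\theta\,\mathbf v/\|\mathbf v\|)$,

$$\frac{d}{d\theta}E\{f(\mathbf u^T\tilde{\mathbf x})\}=(\tilde b-\tilde a)\sin\theta\cos\theta\ge0 .$$

Take $\mathbf u=\mathbf z/\|\mathbf z\|$. Using (10) with $t=\|\mathbf z\|$ and $t'=t\sqrt q$, and then $yg(y)\ge f(y)$, we get

$$b(\mathbf z)\ge\tilde b(\mathbf u)\ge\tilde a(\mathbf u)\cos^2\theta+\tilde b(\mathbf u)\sin^2\theta=E\{g(\mathbf u^T\tilde{\mathbf x})\mathbf u^T\tilde{\mathbf x}\}\ge E\{f(x_1/\sqrt q)\}.$$

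In (3) and (4), the terms parallel to $\mathbf z$ do not affect $\tan\theta=\|\mathbf v\|/|z_1|$. Therefore

$$\frac{d}{dt}\ln\tan\theta=a-b\le-(1-q)b\le-c.\tag{11}$$

The resulting inequality $d(\tan^2\theta)/dt\le-2c\tan^2\theta$ also holds where $\mathbf v=\mathbf 0$. Since $\|\mathbf z\|\ge2/3$, it follows that $z_1$ never vanishes and that (8) holds.

For (4), uniform continuity of $\mathbf g$ on $\mathcal D$ shows that $\ell=\|\mathbf z\|$ satisfies

$$d\ell/dt=\beta\ell(1-\ell^2)-E\{g(\ell x_1)x_1\}+o(1).$$

The leading expression is continuous, positive on $[2/3,\alpha_1)$ and negative on $(\alpha_1,1]$. Hence $\ell\to\alpha_1$, and Theorem 1 is proved.

We finally verify the claim used in Section 4.1. If $|X|$ is uniform on $[0,R]$ and $u=\min(r/R,1)$, then

$$F_X(r)=u,\qquad W_X(r)=\frac{R^2}{3}\cdot\frac{3u-u^3}{2}.\tag{12}$$

So $F_{X^*}\ge F_X$ for a symmetric uniform $X$. Let $B=\sum_jX_j$ be a sum of independent variables of this kind. The function $t\mapsto P(|t+B-X_j|\le r)$ is bell-shaped, and so

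$$W_B(r)=\sum_jE\{X_j\phi_r(B)\}=\sum_j\sigma_{X_j}^2P(|X_j^*+B-X_j|\le r)\ge\sigma_B^2F_B(r).$$

### 6.2 Proof of Theorem 2

We verify (7) with $\kappa=3/2$, $N=3\sigma^2/2$ and $S=3\lambda/4$.

By Khinchin's representation of unimodal densities, $|x_1|$ is distributed as $RU$, where $R>0$ is independent of $U$ and $U$ is uniform on $[0,1]$. By (12) and Chebyshev's inequality for oppositely monotone functions of $R$,

$$W_{x_1}(2r/3)\le E\{\tfrac13R^2\min(r/R,1)\}\le E\{\tfrac13R^2\}E\{\min(r/R,1)\}=\sigma^2F_{x_1}(r).$$

This is the condition on the noise.

The condition on the signal is Lemma A3 below. Its limiting case $r\to0$ follows from the moment inequalities of Melbourne et al (2025), who also split the variable at its mean and compare with exponentials. Here all $r$ are needed. We begin with one half-line.

**Lemma A2.** Let $X>0$ have a density and a log-concave tail $T(x)=P(X>x)$. Fix $r>0$, and put

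$$t=\tfrac32r,\quad a=F_X(r),\quad m=E\{X\},\quad \ell=E\{X^2\}/m,\quad D=\tfrac43W_X(t)/m .$$

Then

$$m\le\ell\le2m,\qquad D\ge2m\,a(1-a/3),\qquad D\ge\ell(a+a^2/3).\tag{13}$$

*Proof.* Log-concavity and $T(0)=1$ give $T(x+y)\le T(x)T(y)$ for $x,y\ge0$. Integrating over both variables gives $\ell\le2m$. Jensen's inequality gives $\ell\ge m$.

Integrating over one variable gives $E\{\min(X,t)\}\ge m(1-T(t))$. By Chebyshev's inequality, $W_X(t)\ge mE\{\min(X,t)\}$. Also $T(t)\le(1-a)^{3/2}\le(1-a)(1-a/2)$. Together these prove the second claim.

For the third, put $\psi=E\{X(X-t)_+\}/E\{X^2\}<1$, so that $D=\frac43\ell(1-\psi)$. The claim is trivial if $\psi=0$ or $a=0$, so assume both positive. The function

$$h(x)=(2x-t)1_{x>t}-2\psi x$$

satisfies $\int_0^\infty hT\,dx=0$. It is negative to the left and positive to the right of a point $x_0\ge t$. Thus $0<T(x_0)<1$, and we can write $T(x_0)=e^{-\gamma x_0}$ with $\gamma>0$. By log-concavity, $T(x)\ge e^{-\gamma x}$ on $[0,x_0]$, and the reverse holds beyond $x_0$. Hence

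$$0\le\int_0^\infty h(x)e^{-\gamma x}dx=\frac{2}{\gamma^2}\left[(1+\gamma t/2)e^{-\gamma t}-\psi\right].$$

With $u=\gamma r/2$ and $y=e^{-2u}$, this gives

$$4\psi\le(4+6u)e^{-3u}\le(4\cosh u+6\sinh u)e^{-3u}=5y-y^2 .$$

Since $y\le T(r)=1-a$ and $5y-y^2$ increases on $[0,1]$, we obtain $4\psi\le4-3a-a^2$. This is the third claim. $\square$

**Lemma A3.** Every zero-mean $B$ with a log-concave density satisfies

$$W_B(3r/2)\ge\tfrac34E\{B^2\}F_B(r),\qquad r>0 .$$

*Proof.* Let $p=P(B>0)$. Apply Lemma A2 to $B$ given $B>0$, with quantities $a,m_+,\ell_+,D_+$, and to $-B$ given $B<0$, with quantities $b,m_-,\ell_-,D_-$. The zero mean gives $pm_+=(1-p)m_-$. After division by this number, the claim becomes

$$D_++D_-\ge(\ell_++\ell_-)(pa+(1-p)b).\tag{14}$$

Replacing $B$ by $-B$ if necessary, assume $a\le b$. Put $w=\ell_+/(\ell_++\ell_-)$. By the third bound in (13) and the arithmetic-geometric mean inequality, (14) holds whenever

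$$3(w-p)(b-a)\le2\sqrt{w(1-w)}\,ab.\tag{15}$$

This is trivial for $w\le p$, so assume $w>p$.

Put $k=p/(1-p)=m_-/m_+$ and $\omega=\ell_+/\ell_-$. The first bound in (13) gives $\omega\le2/k$. Since $(\omega-k)/\sqrt\omega$ increases with $\omega$,

$$0<J:=\frac{w-p}{\sqrt{w(1-w)}}=\frac{\omega-k}{(1+k)\sqrt\omega}\le\frac{2-k^2}{(1+k)\sqrt{2k}}.$$

The two half-lines are linked by the log-concavity inequality $P(B>-r)P(B>r)\le p^2$. It reads $b(1-a)\le ka$, or equivalently $b-a\le a(b+k-1)$. So (15) follows from

$$3J(b+k-1)\le2b.\tag{16}$$

There are three cases.

*Case $k\le1$.* Here $b+k-1\le kb$. Using $\sqrt{k/2}\le(1+2k)/4$,

$$3Jk\le\frac{3(1+2k)(2-k^2)}{4(1+k)}=2-\frac{2(1-k)^2+k^2+6k^3}{4(1+k)}\le2 ,$$

which gives (16).

*Case $1<k\le1+b/4$.* Here $J\le1/(2\sqrt2)$ and $b+k-1\le5b/4$, which again gives (16).

*Case $k>1+b/4$.* We prove (14) directly. Since $k^2(1-b/3)\ge(1+b/2)(1-b/3)\ge1$, the first two bounds in (13) give

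$$D_-\ge2m_-b/k^2=2m_+b/k\ge\ell_+b/k .$$

Also $D_+\ge\ell_+a$. Hence $D_++D_-\ge(\ell_+/p)(pa+(1-p)b)$, and (14) follows from $w>p$. $\square$

Lemma A3 applied to $B=\mathbf v^T\mathbf s$ gives the condition on the signal. This proves part (a).

For part (b), take independent elements. Let $x_2$ have the Laplace density $e^{-|t|/L}/(2L)$, whose variance is $2L^2$. Let $x_1$ be Gaussian with variance $2L^2/K$, and let any other elements be Gaussian with variance $2L^2$. Then $\lambda=K\sigma^2$. Integration by parts gives

$$\frac{E\{g(\alpha x_2)x_2\}}{\alpha E\{g'(\alpha x_2)\}}=L^2\,\frac{\int_0^\infty g(\alpha Lt)\,te^{-t}dt}{\int_0^\infty g(\alpha Lt)\,e^{-t}dt}.$$

As $L\to\infty$, both integrals tend to $\sup g$, uniformly for $\alpha\in[2/3,1]$. Since $2/K>1$, condition (6) holds with $i=2$ for large $L$. Theorem 2 is proved.

### 6.3 Proof of Theorem 3

Log-concave densities in the plane with zero mean and identity covariance have a common positive lower bound near the origin (Lovász and Vempala, 2007, Theorem 5.14). They also have a common exponentially decaying upper bound (see Kim and Samworth, 2016). Thus, for an absolute $L\ge1$, every such density satisfies

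$$p\ge1/L\ \text{ on }[-1/L,1/L]^2,\qquad p(\xi,\eta)\le L(1+|\xi|+|\eta|)^{-5}.\tag{17}$$

This is the only use of log-concavity. A reduction to planar bounds of this kind is used for learning halfspaces by Diakonikolas et al (2020).

The derivative of a differentiable sigmoid is bounded and continuous. So $\mathbf g$ has the continuous Jacobian $\mathbf H(\mathbf z)=E\{g'(\mathbf z^T\mathbf x)\mathbf x\mathbf x^T\}$. Write $\|\mathbf v\|_C^2=\mathbf v^T\mathbf C\mathbf v$ and $\Gamma=3L^5$.

**Lemma A4.** Let $\mathbf z\ne\mathbf 0$, $\tau=\|\mathbf z\|_C$ and $\rho=g(\tau)/\tau$. Then, for all $\mathbf v$,

$$\mathbf z^T\mathbf g(\mathbf z)\ge\Gamma^{-1}\rho\tau^2,\qquad|\mathbf v^T\mathbf g(\mathbf z)|\le\Gamma\rho\tau\|\mathbf v\|_C,\tag{18}$$

$$\Gamma^{-1}\rho\min_t\|\mathbf v-t\mathbf z\|_C^2\le\mathbf v^T\mathbf H(\mathbf z)\mathbf v\le\Gamma\rho\|\mathbf v\|_C^2.\tag{19}$$

*Proof.* Write $\mathbf z^T\mathbf x=\tau\xi$ and $\mathbf v^T\mathbf x=c_1\xi+c_2\eta$, where $(\xi,\eta)$ is a linear image of $\mathbf x$ with identity covariance. Then $\|\mathbf v\|_C^2=c_1^2+c_2^2$, and the minimum in (19) is $c_2^2$. By concavity,

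$$g(\tau)\min(|\xi|,1)\le|g(\tau\xi)|\le g(\tau)\max(|\xi|,1).$$

Integration over the square in (17) gives $\mathbf z^T\mathbf g\ge\frac43L^{-5}\rho\tau^2$. The Cauchy-Schwarz inequality gives $|\mathbf v^T\mathbf g|\le\sqrt2\,\rho\tau\|\mathbf v\|_C$.

For the lower bound in (19), replace the density by $1/L$ on the square and by zero elsewhere. The cross term then integrates to zero, and the term in $c_2^2$ is

$$\tfrac43L^{-4}c_2^2\,g(\tau/L)/\tau\ge\tfrac43L^{-5}\rho c_2^2 .$$

For the upper bound, (17) gives $\int(\xi^2+\eta^2)p\,d\eta\le L(1+|\xi|)^{-2}$. Also $\int_0^1g'(\tau\xi)d\xi=\rho$, and $g'(\tau\xi)\le\rho$ for $|\xi|\ge1$. Hence $\mathbf v^T\mathbf H\mathbf v\le3L\rho\|\mathbf v\|_C^2$. $\square$

The unstable stationary points need not be isolated. The next lemma, a version of the classical invariant cone argument, deals with them.

**Lemma A5.** Let $\boldsymbol\Phi$ be a $C^1$ vector field on an open subset of $\mathbb R^n$. Let $\Lambda$ be a compact set of its zeros, at each of which the Jacobian $\boldsymbol\Phi'$ is symmetric and has a simple, positive largest eigenvalue. Then the initial points whose solutions approach $\Lambda$ form a null set.

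*Proof.* On $\Lambda$, let $\nu_1>\nu_2$ be the two largest eigenvalues and $\boldsymbol\Pi$ the projection on the top eigenvector. These are continuous. Choose $\epsilon>0$ with $\nu_1-\max(\nu_2,0)\ge8\epsilon$ on $\Lambda$. Then

$$\mathbf d^T(2\boldsymbol\Pi-\mathbf I)\mathbf d\ge0\quad\text{implies}\quad\mathbf d^T(2\boldsymbol\Pi-\mathbf I)\boldsymbol\Phi'\mathbf d\ge4\epsilon\|\mathbf d\|^2 .$$

Approximate $2\boldsymbol\Pi-\mathbf I$ uniformly on $\Lambda$ by a symmetric matrix polynomial $\mathbf P(\mathbf z)$, and put $Q=\mathbf d^T\mathbf P(\mathbf z)\mathbf d$. If the approximation is close enough, compactness gives $\delta>0$ and a compact neighborhood $\mathcal U$ of $\Lambda$ with the following properties. For $\mathbf z\in\mathcal U$, the matrix $\mathbf P(\mathbf z)$ has a positive eigenvalue and norm at most 2, and

$$\mathbf d^T\mathbf P(\mathbf z)[\boldsymbol\Phi(\mathbf z+\mathbf d)-\boldsymbol\Phi(\mathbf z)]\ge2\epsilon\|\mathbf d\|^2\quad\text{if }Q\ge0,\ \|\mathbf d\|\le\delta.\tag{20}$$

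Since $\boldsymbol\Phi$ vanishes on $\Lambda$, we can shrink $\mathcal U$ so that, on it, $\|\boldsymbol\Phi\|<\epsilon\delta/2$ and the derivative of $\mathbf P$ along $\boldsymbol\Phi$ has norm at most $\epsilon$.

Suppose that two solutions $\mathbf z$ and $\mathbf z+\mathbf d$ stay in $\mathcal U$ for all $t\ge0$, with $\|\mathbf d(0)\|<\delta$ and $Q(0)>0$. As long as $Q\ge0$ and $\|\mathbf d\|\le\delta$, we have $dQ/dt\ge3\epsilon\|\mathbf d\|^2\ge\epsilon Q$. The value $\|\mathbf d\|=\delta$ cannot be reached, since (20) would then give $\|\boldsymbol\Phi(\mathbf z+\mathbf d)-\boldsymbol\Phi(\mathbf z)\|\ge\epsilon\delta$. So $Q$ grows exponentially while $Q\le2\delta^2$, a contradiction.

The points whose solutions stay in $\mathcal U$ form a closed set. We have shown that each of them is the vertex of a truncated open cone disjoint from this set. By Lebesgue's density theorem, the set is null. Its preimages under the flow at integer times are also null, and they cover the initial points in question. $\square$

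Choose coordinates so that $\mathbf C=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, and put $K_0=8\Gamma^6$. At a stationary point $\mathbf z\in\mathcal D$ we have $\mathbf g(\mathbf z)=\mu\mathbf z$. For (4), $\mu=\beta(1-\|\mathbf z\|^2)\le5\beta/9$.

The linearization there is $\mu\mathbf I-\mathbf M$. For (4), $\mathbf M=\mathbf H+2\beta\mathbf z\mathbf z^T$. For (3), $\mathbf M$ is the compression of $\mathbf H$ to the tangent space. Put $\mathbf u=\mathbf z/\|\mathbf z\|$ and $R=\mathbf u^T\mathbf C\mathbf u$. Taking $\mathbf v=\mathbf z$ and $\mathbf v=\mathbf e_1$ in (18) gives

$$\Gamma^{-1}\rho R\le\mu\le\Gamma\rho R,\qquad u_1^2R\le\Gamma^4\lambda_1.\tag{21}$$

*Step 1: stationary points with $R>K_0\lambda_1$ are unstable.* By (21), $u_1^2\le1/2$. The vector $\mathbf v=\mathbf e_1-u_1\mathbf u$ is orthogonal to $\mathbf z$. It satisfies $\|\mathbf v\|^2\ge1/2$ and $\|\mathbf v\|_C\le\sqrt{\lambda_1}+|u_1|\sqrt R\le2\Gamma^2\sqrt{\lambda_1}$. By (19) and (21),

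$$\mathbf v^T\mathbf M\mathbf v/\|\mathbf v\|^2\le8\Gamma^5\rho\lambda_1<\mu.\tag{22}$$

So the linearization has a positive eigenvalue, which proves (a).

From now on, $\lambda_2\ge K_1\lambda_1$, where $K_1$ is sufficiently large in terms of $\Gamma$ alone.

*Step 2: these points attract a null set.* Let $\Lambda$ be the set of points in Step 1. On it, $u_1^2\le1/2$ gives $R\ge\lambda_2/2>K_0\lambda_1$, so $\Lambda$ is compact.

Let $\mathbf z\in\Lambda$, and let $\mathbf h$ be the unit vector along $\mathbf z-z_1\mathbf e_1$. For $\mathbf d\perp\mathbf e_1$, (19) gives

$$\mathbf d^T\mathbf H\mathbf d\ge\Gamma^{-1}\rho\lambda_2\left(\|\mathbf d\|^2-(\mathbf h^T\mathbf d)^2\right).$$

For (3), a tangent vector $\mathbf d\perp\mathbf e_1$ has $\mathbf h^T\mathbf d=0$. For (4), we have $2\beta(\mathbf z^T\mathbf d)^2\ge\beta\|\mathbf z\|^2(\mathbf h^T\mathbf d)^2$, where

$$\beta\|\mathbf z\|^2\ge\tfrac45\mu\ge\tfrac25\Gamma^{-1}\rho\lambda_2 .$$

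In both cases, $\mathbf d^T\mathbf M\mathbf d\ge\frac25\Gamma^{-1}\rho\lambda_2\|\mathbf d\|^2$ on a subspace of codimension one. If $K_1>20\Gamma^6$, then (22) and the minimax principle show that the smallest eigenvalue of $\mathbf M$ is simple.

Lemma A5 now applies directly to (4). For (3), apply it to the negative gradient of $V(\mathbf z/\|\mathbf z\|)$ and the set $\{t\mathbf z:\mathbf z\in\Lambda,\ 1\le t\le2\}$. This extension adds only a zero eigenvalue in the radial direction. On each sphere it reproduces (3) up to a change of time, so Fubini's theorem gives a null set on the unit sphere.

*Step 3: there is at most one other pair of stationary points.* Any other stationary point lies, up to sign, in

$$\mathcal K=\{\mathbf z:\ z_1>0,\ \mathbf z^T\mathbf C\mathbf z\le K_0\lambda_1\|\mathbf z\|^2\}.$$

This cone is convex, because $\mathbf C-K_0\lambda_1\mathbf I$ has one negative eigenvalue and $n-1$ positive ones. On it, $\sin^2\theta\le K_0/K_1$.

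Suppose that $\mathbf z\ne\mathbf z'$ are stationary points in $\mathcal K\cap\mathcal D$. Let $\mathbf d=\mathbf z-\mathbf z'$, let $\bar{\mathbf z}$ be the midpoint, and let $\bar\mu$ be the mean of the two multipliers. Let $\bar{\mathbf H}$ be the average of $\mathbf H$ over the segment joining the points. Subtracting the two stationarity equations of (4) and multiplying by $\mathbf d^T$ gives

$$\mathbf d^T\bar{\mathbf H}\mathbf d+2\beta(\mathbf d^T\bar{\mathbf z})^2=\bar\mu\|\mathbf d\|^2.\tag{23}$$

For (3), the same identity holds with $\mathbf d^T\bar{\mathbf z}=0$.

In either case $(\mathbf d^T\bar{\mathbf z})^2\le\frac5{18}\|\mathbf d\|^2$. Every point $\mathbf w$ of the segment has $\|\mathbf w\|^2\ge w_1^2\ge\frac49(1-K_0/K_1)$. Hence

$$\cos^2\angle(\mathbf d,\bar{\mathbf z})\le\frac{5}{8(1-K_0/K_1)}.$$

For large $K_1$ the cone is narrow, so $\sin^2\angle(\mathbf d,\mathbf w)\ge1/4$ and $\|\mathbf w\|\ge1/2$ on the whole segment.

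By eigenvalue interlacing, the compression of $\mathbf C$ to any plane has determinant at least $\lambda_1\lambda_2$. Therefore

$$\min_t\|\mathbf d-t\mathbf w\|_C^2=\frac{\|\mathbf d\|_C^2\|\mathbf w\|_C^2-(\mathbf d^T\mathbf C\mathbf w)^2}{\|\mathbf w\|_C^2}\ge\frac{\lambda_2\|\mathbf d\|^2}{4K_0}.$$

On the segment, $\frac12\sqrt{\lambda_1}\le\|\mathbf w\|_C\le\sqrt{K_0\lambda_1}$. Since $g(\tau)$ is nondecreasing and $g(\tau)/\tau$ is nonincreasing, the extreme values of $\rho$ there satisfy $\rho_{\max}\le2\sqrt{K_0}\,\rho_{\min}$. Now (19), (21) and (23) give

$$\frac{\rho_{\min}\lambda_2}{4\Gamma K_0}\le\bar\mu\le\Gamma\rho_{\max}K_0\lambda_1 .$$

This is impossible if $K_1>8\Gamma^2K_0^{5/2}$.

*Step 4: convergence.* Let $\mathbf z_*$ minimize $V$ on $\mathcal D$. It is stationary, because $\mathcal D$ is forward invariant and $V$ decreases strictly along nonconstant solutions. For (4) it is an interior point, since the boundary of the shell contains no stationary point. Its linearization thus has no positive eigenvalue, so $\mathbf z_*\notin\Lambda$.

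By Step 3, the stationary set is $\Lambda\cup\{\pm\mathbf z_*\}$. The points $\pm\mathbf z_*$ are strict minima and isolated stationary points, hence asymptotically stable. The limit set of any solution of a gradient flow in $\mathcal D$ is a connected set of stationary points. So each solution either converges to one of $\pm\mathbf z_*$ or approaches $\Lambda$. By Step 2, the latter happens only for a null set of initial points. Theorem 3 is proved.
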